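# Model Agnostic Private Release of Exponentially Many Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Large observational cohorts are analyzed for many subgroups, treatment rules and target populations, and every analysis consumes privacy budget. We give a Gaussian differentially private algorithm that releases all such effects at once, with nuisance functions fitted by an arbitrary non-private learner. Its error grows only polylogarithmically with the number of effects. If the nuisance estimators converge at the usual fourth-root rate, the error is $\tilde O(n^{-1/2})$, as in a randomized trial. Earlier black-box techniques give $n^{-1/3}$ or lose a power of the number of effects. More generally, let $\rho(m)$ bound the product of the nuisance errors after training on $m$ records. For every such learning curve, we prove that the minimax error at a fixed privacy level is

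$$n^{-1/2}+\max_{m\le n}\frac{m\,\rho(m)}{n}$$

up to logarithmic factors. The algorithm does not need to know $\rho$, and its output can be published as a synthetic randomized trial.

## 1 Introduction

An observational study rarely ends with one average treatment effect (ATE). Clinicians ask for effects in subgroups, policy makers compare treatment rules, and regulators transport the findings to other populations. Without privacy constraints these further questions are cheap. One fits the propensity score and the outcome regressions once, with any machine learning method, and averages the doubly robust scores with different weights (Chernozhukov et al., 2018). Estimating $k$ effects costs a factor $\sqrt{\log k}$.

Under differential privacy (DP) (Dwork et al., 2006) the nuisance models become an obstacle, since one patient can change a black-box model arbitrarily. Lebeda et al. (2025) limit this influence by training on $K$ disjoint folds and averaging the predictions. More folds reduce the noise, but smaller folds increase the bias. Each additional effect worsens this trade-off.

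The reuse of cohorts by thousands of studies is a main motivation of their work, and they name heterogeneous effects and transportability as open directions. This raises the question we study. *Can a custodian answer all subgroup, policy and transport questions about a treatment with one privacy budget and arbitrary nuisance learners, at nearly the non-private accuracy?*

**Contributions.** We show that the answer is yes under the standard rate conditions, and we determine the price in general. Our framework (i) trains the learner on folds of geometrically increasing size, (ii) lets each fold recalibrate its scores toward the latest release, and (iii) releases the correction from one fold size to the next by multiplicative weights. It covers the G-Formula, IPW and AIPW scores. We prove that it is private for every learner (Theorem 1), bound its error in terms of the unknown learning curve (Theorem 2), and give a matching lower bound for every curve (Theorem 3).

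The table lists the guarantees for $k$ effects when all that is known is that both nuisances converge at rate $m^{-1/4}$. The privacy level is fixed and logarithms are omitted.

| Method | Maximum error |
|---|---|
| Fold ensemble with composition (Lebeda et al., 2025) | $k^{1/6}n^{-1/3}$ |
| Private median of folds with composition (Feldman and Steinke, 2017) | $k^{1/4}n^{-1/2}$ |
| Private median with multiplicative weights, finite record space (same paper) | $n^{-1/3}$ |
| **This work** | $n^{-1/2}$ |

## 2 Preliminaries

### 2.1 Causal Inference Framework

The dataset $\mathcal D$ holds $2n$ i.i.d. records $(X_i,A_i,Y_i)\sim\mathcal P$, with $n\ge16$. The covariates $X_i$ lie in an arbitrary space, the treatment $A_i$ is binary, and $Y_i\in[0,1]$. Let $\pi(x)=\mathbb P(A=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$.

**Assumption 1 (Identification).** The potential outcomes satisfy $Y=Y(A)$ and $\{Y(0),Y(1)\}\perp A\mid X$. Moreover $\pi(x)\in[\eta,1-\eta]$ for a known $\eta\in(0,1/4]$.

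Effects are indexed by attributes $V$, a fixed function of $X$ with values in a finite set $\mathcal V$. The attributes need not include the confounders.

**Definition 1 (Causal workload).** A workload is a finite set $\mathcal Q$ of functions $q:\mathcal V\to[-1,1]$. Its target is the vector $\tau\in\mathbb R^{\mathcal Q}$ with entries
$$\tau_q=\mathbb E\big[q(V)\,(Y(1)-Y(0))\big].$$

The choice $q=1$ gives the ATE. An indicator gives the gain from treating a subgroup, which is also the value of a treatment rule relative to treating nobody. A rescaled density ratio gives a transported effect.

### 2.2 Non-Private Estimators

A *learner* is any map, possibly randomized, from samples to functions $(\hat\mu_0,\hat\mu_1,\hat\pi)$. We clip $\hat\mu_a$ to $[0,1]$ and $\hat\pi$ to $[\eta,1-\eta]$. With $L^2(\mathcal P)$ norms, put $e_\mu=\|\hat\mu_0-\mu_0\|+\|\hat\mu_1-\mu_1\|$ and $e_\pi=\|\hat\pi-\pi\|$. The usual estimators of $\tau_q$ average $q(V)\Gamma$ over held-out records, for one of three scores.

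| Estimator | Score $\Gamma$ | Error $\mathrm{err}$ |
|---|---|---|
| G-Formula | $\hat\mu_1-\hat\mu_0$ | $e_\mu$ |
| IPW | $\frac{AY}{\hat\pi}-\frac{(1-A)Y}{1-\hat\pi}$ | $e_\pi$ |
| AIPW | $\hat\mu_1-\hat\mu_0+\frac{A(Y-\hat\mu_1)}{\hat\pi}-\frac{(1-A)(Y-\hat\mu_0)}{1-\hat\pi}$ | $e_\mu e_\pi$ |

For a fixed fit, let $b(x)=\mathbb E[\Gamma\mid X=x]-\mu_1(x)+\mu_0(x)$ be the conditional bias. For AIPW,
$$b=(\hat\pi-\pi)\Big(\frac{\hat\mu_1-\mu_1}{\hat\pi}+\frac{\hat\mu_0-\mu_0}{1-\hat\pi}\Big).$$
With $B=2/\eta$, Cauchy–Schwarz gives in all three cases
$$|\Gamma|\le B,\qquad |b|\le B,\qquad \mathbb E_X|b(X)|\le B\cdot\mathrm{err}.\tag{1}$$

**Assumption 2 (Learning curve).** For each $m\le n$, the learner trained on $m$ records from $\mathcal P$ satisfies $\mathbb E[\mathrm{err}]\le\rho(m)$.

The non-private estimators have error $\tilde O(n^{-1/2}+\rho(n))$. Under privacy, the role of $\rho$ will be played by
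$$\rho^\star(N)=\max_{1\le m\le N}\frac{m\,\rho(m)}{N},$$
where an empty maximum is zero. If $m\rho(m)$ is nondecreasing, then $\rho^\star(N)=\rho(N)$ for integer $N$. For AIPW, this condition says that the bound improves no faster than the parametric rate.

### 2.3 Differential Privacy

Two datasets are neighbors if they differ in one record. Let $\Phi$ be the standard normal distribution function. Write $P\approx_\zeta P'$ if $P'(E)\le\Phi(\Phi^{-1}(P(E))+\zeta)$ for all events $E$, and likewise with $P$ and $P'$ exchanged.

**Definition 2 (Gaussian DP; Dong et al., 2022).** An algorithm is $\zeta$-GDP if its output laws on any two neighbors satisfy $P\approx_\zeta P'$.

We take $\zeta\in(0,1]$. Appendix A recalls the standard tools we use.

## 3 Related Work

Private causal inference has mostly targeted one estimand at a time. Some methods privatize a parametric propensity model (Lee et al., 2019; Ohnishi and Awan, 2024). Others split the data and keep the nuisance models hidden (Guha and Reiter, 2025; Lebeda et al., 2025). Kormos and van der Vaart (2026) treat doubly robust inference under local privacy. The conditional effect learners of Niu et al. (2022) and Schröder et al. (2025) can be queried repeatedly, but they need privately trained nuisance models. Closest to our goal, Asiaee and Aryan (2026) calibrate synthetic data to a private workload and reuse it for several estimands. We instead obtain the confounding adjustment from a black-box learner run on the raw records.

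A second line of work privatizes arbitrary statistics, beginning with subsample-and-aggregate (Nissim et al., 2007). Feldman and Steinke (2017) answer $k$ estimators of sample size $m$ from $\tilde O(m\sqrt k)$ records, or from $\tilde O(m^{3/2})$ records over a finite record space. Linder et al. (2025) and Steinke and Steinke (2026) save samples by evaluating the black box on many overlapping subsets, and Afzali et al. (2026) treat vector-valued outputs. These results apply to unstructured statistics. Our gain comes from the $L^1$ bound in (1), which controls the bias of all queries jointly.

With known scores, our problem is private query release. Multiplicative weights then gives error $\tilde O(n^{-1/2})$ (Hardt and Rothblum, 2010; Hardt et al., 2012), which is optimal (Bun et al., 2014). Without privacy, the product $e_\mu e_\pi$ is unavoidable for structure-agnostic methods (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024).

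## 4 Differentially Private Release of Causal Workloads

### 4.1 General Framework

We first describe the idea, ignoring logarithms and taking $\zeta=1$. Suppose a hidden vector of answers has sensitivity $\Delta$ and differs from a public vector by the answers of a signed measure of mass $M$. Multiplicative weights can release it with error $\sqrt{M\Delta}$.

Take $K$ folds whose bias has $L^1$ norm $\gamma$. If we have already released an ensemble of smaller folds with bias $2\gamma$, then $M$ is of order $\gamma$. The folds disagree by $\gamma$, so $\Delta=\gamma/K$ and the release error is $\gamma/\sqrt K$.

This is not optimal. The average of the folds is itself biased, so any other vector whose bias has mass $O(\gamma)$ would serve equally well. Each fold can use this freedom to move within distance $R$ of the latest release, where $R$ is that release's error. Such a move exists because the fold could move to the previous average. The sensitivity drops to $R/K$, and the next release has error $\sqrt{\gamma R/K}$. Iterating gives $\gamma/K$, which is $m\rho(m)/n$ for folds of size $m$.

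One difficulty remains. After recalibration, each patient's score depends on all the other patients. We mask this dependence with Gaussian noise that is never released.

**Parameters.** Let
$$\Lambda=\lceil\log_2n\rceil,\quad p=\ln(n|\mathcal Q|),\quad d=\ln(3|\mathcal V|),\quad\kappa=p\sqrt d,$$
$$S=2B\Lambda,\quad H=S+4\Lambda,\quad\zeta_0=\zeta/\Lambda^2,\quad\alpha_{\min}=\frac{C_3\Lambda^4}{\zeta}\sqrt{\frac\kappa n}.$$
The constants $C_1,C_2,C_3$ depend only on $\eta$ and are chosen sufficiently large, in that order. The first $n$ records are used for evaluation and the rest for training. For $x\in\mathbb R^n$, define $\mathsf Qx\in\mathbb R^{\mathcal Q}$ by $(\mathsf Qx)_q=\frac1n\sum_{i\le n}q(V_i)x_i$. We write $[\,\cdot\,]_r$ for coordinatewise clipping to $[-r,r]$, and $[\,\cdot\,]_0^1$ for clipping to $[0,1]$.

The candidate accuracies are $\mathcal A=\{1,\frac12,\frac14,\dots\}\cap[\alpha_{\min},1]$. For each $\alpha\in\mathcal A$, set $c^{(0)}=0\in\mathbb R^{\mathcal Q}$ and $L=\lceil\log_2(66\Lambda/\alpha)\rceil$. For each *level* $\ell=1,\dots,L$, put $\gamma=2^{-\ell}$ and run Steps 1–5.

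1. **Data splitting.** From the training records, form $K=\lceil C_2\Lambda^7\kappa\gamma/(\alpha\zeta)\rceil$ disjoint folds of size $\lfloor n/K\rfloor$.

2. **Nuisance estimation.** Run the learner independently on each fold $j$. Let $\Gamma_j\in\mathbb R^n$ hold the resulting scores of the evaluation records. Set $c_0=0$, and repeat Steps 3–5 for *rounds* $t=0,\dots,\Lambda-1$, with $R=R_t=\max(\alpha,2^{-t})$.

3. **Recalibration.** For each fold $j$, let $u_j$ minimize
$$F_j(u)=\frac{\|u\|_2^2}{nS^2}+\frac{\|u\|_1}{n\gamma}+\frac{\|\mathsf Q(\Gamma_j+u)-c_t\|_p^2}{R^2}\quad\text{over }\|u\|_\infty\le(2t+1)B.\tag{2}$$
Give the fold the weight $\omega_j=\big[6\Lambda+1-\sqrt{F_j(u_j)}\,\big]_0^1$.

4. **Aggregation.** Draw a fresh $\xi\sim\mathcal N(0,I_n)$ and compute
$$x=\frac1K\sum_j\omega_ju_j+\xi,\qquad Z=\frac1K\sum_j\omega_j(\mathsf Q\Gamma_j-c_t)+\mathsf Q[x]_H,$$
$$J=\sum_{i\le n}\min\big(1,e^{|x_i|-H}\big),\qquad G=\Big[2-\frac J{nR}\Big]_0^1,\qquad W=c_t+G\,[Z]_{8\Lambda R}.$$

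5. **Private release.** Release $c_{t+1}$ by applying the multiplicative weights routine of Lemma 1 to $W$, with starting point $c^{(\ell-1)}$ and parameters
$$M=99\Lambda\gamma,\qquad\nu=\frac R{12\Lambda},\qquad\Delta=C_1\Lambda^2\Big(\frac RK+\frac\Lambda n\Big).$$
After the last round, set $c^{(\ell)}=c_\Lambda$. After the last level, set $c(\alpha)=c^{(L)}$.

A final step chooses among the candidates.

6. **Selection.** Run Steps 1–2 once more with $K=\lceil C_2\Lambda^7\kappa/\zeta\rceil$. For each $\alpha\in\mathcal A$, compute
$$s(\alpha)=\frac1K\sum_j\min\Big(1,\frac{\|\mathsf Q\Gamma_j-c(\alpha)\|_\infty}{10\alpha}\Big)$$
and add Gaussian noise of standard deviation $\big(\frac1K+\frac B{n\alpha}\big)/\zeta_0$. Output $\hat\tau_{\rm DP}=[c(\alpha)]_1$ for the smallest $\alpha$ whose noisy value is at most $1/2$. Output $0$ if there is none, or if $\mathcal A$ is empty.

The clipping and the factor $G$ in Step 4 are inactive with high probability. They ensure that GDP holds exactly, with no failure probability.

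**Remark 1 (Connections to existing techniques).** Steps 1–2 follow the fold ensembles of Lebeda et al. (2025). Working across scales is the idea of multilevel Monte Carlo (Giles, 2008) and of chaining in query release (Błasiok et al., 2019). Shrinking a clipping radius around successive private estimates follows Biswas et al. (2020). Filtering before averaging appears in Tsfadia et al. (2022), and our use of $\xi$ is inspired by joint DP (Kearns et al., 2014). To our knowledge, the recalibration that improves $\gamma/\sqrt K$ to $\gamma/K$ is new.

### 4.2 Unified Privacy and Utility Analysis

**Privacy analysis.** Privacy uses neither Assumption 1 nor Assumption 2.

**Theorem 1 (Privacy).** *For every learner, every workload and each of the three scores, $\hat\tau_{\rm DP}$ is $\zeta$-GDP.*

The proof is in Appendix B.

**Utility analysis.** The error is governed by the effective sample size $n\zeta/\kappa$.

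**Theorem 2 (Utility).** *Under Assumptions 1 and 2, with probability at least $1-1/n$,*
$$\max_{q\in\mathcal Q}|\hat\tau_{{\rm DP},q}-\tau_q|\le C\left(\frac{\log^4n}{\zeta}\sqrt{\frac\kappa n}+\log^9n\cdot\rho^\star\Big(\frac{n\zeta}\kappa\Big)\right),$$
*where $\kappa=\ln(n|\mathcal Q|)\sqrt{\ln(3|\mathcal V|)}$ and $C$ depends only on $\eta$.*

The proof is in Appendix C. For fixed $\zeta$, the first term is the error of multiplicative weights in a randomized trial, up to powers of $\log n$. The confounders and the complexity of the nuisance models enter only through $\rho$. The bound is uniform over $\mathcal Q$, so analysts may choose queries from $\mathcal Q$ after seeing the release.

Below, $\tilde O$ hides powers of $\log n$, $\log|\mathcal Q|$, $\log|\mathcal V|$ and $\log(1/\delta)$.

**Corollary 1 (Approximate DP).** *Let $\varepsilon\le1$, $\delta\in(0,1/2)$ and $n\varepsilon\ge32$. There is an algorithm that is $(\varepsilon,\delta)$-DP for every learner and that, under Assumptions 1 and 2, has maximum error $\tilde O\big((n\varepsilon)^{-1/2}+\rho^\star(n\varepsilon)\big)$ with probability at least $1-4/(n\varepsilon)$.*

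**Remark 2 (Computation).** Each training record is passed to the learner $O(\log^2n)$ times. The rest consists of convex programs and multiplicative updates whose number and size are polynomial in $n$, $|\mathcal Q|$ and $|\mathcal V|$. The analysis takes the minimizers in (2) to be exact.

### 4.3 Lower Bounds

The dependence on the whole learning curve is necessary, even for algorithms that know the learner's code and have unlimited computation.

**Theorem 3 (Lower bound).** *Let $\rho:\mathbb N\to[1/n,1]$ be nonincreasing, fix one of the three scores, and suppose $n\zeta\ge1$. There are a learner, a workload with $|\mathcal Q|=|\mathcal V|=O(n^2\log^2n)$, and a finite family of distributions satisfying Assumptions 1 and 2 with the following property. For every $\zeta$-GDP estimator $\hat\tau$, some member of the family has*
$$\mathbb P\Big(\|\hat\tau-\tau\|_\infty\ge\frac{c\,\rho^\star(n\zeta)}{\ln n}\Big)>\frac13,$$
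*where $c>0$ is absolute. If $m\rho(m)$ is nondecreasing, the same holds for $(\varepsilon,\delta)$-DP estimators with $\delta\le\varepsilon/10$, with $\varepsilon$ in place of $\zeta$.*

The proof is in Appendix D. As usual for structure-agnostic bounds, this is a worst case over learners and models. A particular nuisance class may be easier.

For a given learner and workload, consider the smallest error that a $\zeta$-GDP estimator can guarantee with probability $2/3$ under Assumptions 1 and 2. The *minimax error* is the supremum of this quantity over covariate spaces, learners and workloads with $|\mathcal Q|,|\mathcal V|\le n^3$.

**Corollary 2 (Minimax rate).** *Fix $\zeta$ and $\eta$, and take $\mathrm{err}=e_\mu e_\pi$. For large $n$ and every nonincreasing $\rho$ with values in $[1/n,1]$, the minimax error equals $n^{-1/2}+\rho^\star(n)$ up to powers of $\log n$.*

Up to logarithms, root-$n$ release is therefore possible exactly when $\rho(m)\lesssim\sqrt n/m$ for all $m\le n$. This is the learning curve of a parametric model with $\sqrt n$ parameters.

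### 4.4 Private Synthetic Trials

The release can take the form of a population in which both potential outcomes are known.

**Corollary 3 (Synthetic trial).** *There is a $\zeta$-GDP algorithm that outputs a distribution of $(V,Y(0),Y(1))$ on $\mathcal V\times\{0,1\}^2$ with the following property. Under Assumptions 1 and 2, with probability at least $1-3/n$, it matches*
$$\mathbb E[q(V)],\qquad\mathbb E[q(V)Y(0)],\qquad\mathbb E[q(V)Y(1)]\qquad\text{for all }q\in\mathcal Q$$
*to within a constant multiple of the bound in Theorem 2.*

Sampling from this distribution and assigning treatment by coin flips produces a synthetic randomized trial. Analysts can use it without seeing or adjusting for the confounders.

## 5 Examples

We take AIPW scores and fixed $\zeta$.

**Nonparametric learners.** Suppose the two nuisances have root mean squared errors $O(m^{-a})$ and $O(m^{-b})$. The error is then $\tilde O(n^{-\min(1/2,\,a+b)})$. The condition $a+b\ge1/2$ of double machine learning thus suffices for all queries at once.

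**Sparse models.** Suppose $\rho(m)\lesssim s\log(D)/m$, the usual product rate for $s$-sparse models with $D$ covariates. The error is $\tilde O(n^{-1/2}+s\log(D)/n)$, again the non-private rate. Recalibration is needed here. The bound $\gamma/\sqrt K$ would give only $\sqrt{s\log(D)/n}$, the error of a single nuisance fit.

**Policy learning.** Let $\mathcal Q$ be a class of treatment rules. The rule maximizing $\hat\tau_{{\rm DP},q}$ has regret at most twice the bound in Theorem 2.

**Learners with a burn-in.** Suppose nothing is guaranteed up to a sample size $m_0\le n\zeta$, so that $\rho(m_0)=1$. Theorem 3 forces an error of order $m_0/(n\log n)$, however accurate the learner is on the full sample. This cost has no non-private counterpart.

## 6 Conclusion

For learners with standard convergence rates, a custodian can privately publish exponentially many weighted treatment effects at nearly the non-private accuracy. For general learners, $\rho^\star$ gives the price up to logarithms.

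These results are theoretical. We have run no experiments, and the logarithmic factors are too large for the algorithm to be used as written. Under GDP with $\zeta\to0$, the first term of Theorem 2 exceeds the randomized-trial rate by $\zeta^{-1/2}$, a loss that Corollary 1 removes for approximate DP. Finally, all our queries share one treatment and one outcome. Workloads in which each query needs its own nuisance models are not covered.

## Appendix A. GDP composition and multiplicative weights

We use three results of Dong et al. (2022).

- *Gaussian shift.* $\mathcal N(0,I)\approx_{\|h\|_2}\mathcal N(h,I)$.
- *Composition.* Suppose the first stages of two experiments are $\approx_{\zeta_1}$. Suppose that, for each common value of the first stage, the second stages are $\approx_{\zeta_2}$. Then the joint laws, and any common post-processing of them, are $\approx_{\sqrt{\zeta_1^2+\zeta_2^2}}$.
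- *Group privacy.* On datasets differing in at most $g$ records, the outputs of a $\zeta$-GDP algorithm are $\approx_{g\zeta}$.

Also, $\varepsilon$-DP implies $2\varepsilon$-GDP for $\varepsilon\le1$. Indeed, $\varepsilon$-DP bounds $P'(E)$ by the piecewise linear function of $P(E)$ through $(0,0)$, $(\frac1{1+e^\varepsilon},\frac{e^\varepsilon}{1+e^\varepsilon})$ and $(1,1)$. The concave function $y\mapsto\Phi(\Phi^{-1}(y)+2\varepsilon)$ lies on or above these three points, because $\Phi(\varepsilon)\ge\frac12+\frac\varepsilon4\ge\frac{e^\varepsilon}{1+e^\varepsilon}$.

The next lemma is the algorithm of Hardt et al. (2012), with a starting point and without the measurement step. Let $\mathcal B\subset\mathbb R^{\mathcal Q}$ be the convex hull of the $2|\mathcal V|$ *atoms* $\pm(q(v))_{q\in\mathcal Q}$. This set is public, and $\mathsf Qw\in M\mathcal B$ whenever $\|w\|_1\le nM$.

**Lemma 1 (Multiplicative weights).** *Fix $c\in\mathbb R^{\mathcal Q}$ and $M,\nu,\Delta>0$, and let $T=\lceil8M^2d/\nu^2\rceil$. There is a randomized map $W\mapsto\hat c$ with two properties.*

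*(a) If $\|W-W'\|_\infty\le\Delta$, the output laws are $\approx_{\zeta_0}$.*

*(b) If*
$$8\Delta\sqrt T\ln(2|\mathcal Q|Tn^3)\le\nu\zeta_0,\tag{3}$$
*then with probability at least $1-n^{-3}$,*
$$\|\hat c-W\|_\infty\le\min_{y\in c+M\mathcal B}\|y-W\|_\infty+\nu.$$

*Proof.* Put $\varepsilon_0=\zeta_0/(2\sqrt T)$. Maintain a distribution on the atoms, initially uniform. At step $r\le T$, let $y_r$ be $c$ plus $M$ times its mean. Sample $(\sigma_r,q_r)\in\{\pm1\}\times\mathcal Q$ with probability proportional to $\exp(\varepsilon_0\sigma(W-y_r)_q/(2\Delta))$. Then multiply the weight of each atom $a$ by $\exp(\sqrt{2d/T}\,\sigma_ra_{q_r})$. Output $\hat c=\frac1T\sum_ry_r$.

Each draw is an $\varepsilon_0$-DP exponential mechanism (McSherry and Talwar, 2007), so composition gives (a).

A draw falls short of the best score by more than $2\Delta\lambda/\varepsilon_0$ with probability at most $2|\mathcal Q|e^{-\lambda}$. By (3), with probability at least $1-n^{-3}$ all steps therefore satisfy
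$$\|W-y_r\|_\infty\le\sigma_r(W-y_r)_{q_r}+\nu/2.$$
The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives, for every $y\in c+M\mathcal B$,
$$\frac1T\sum_r\sigma_r(y-y_r)_{q_r}\le M\sqrt{2d/T}\le\nu/2.$$
Average the first inequality, write $W-y_r=(W-y)+(y-y_r)$, and use convexity of the norm. ∎

## Appendix B. Unified sensitivity analysis

From now on, $C$ denotes constants that depend only on $\eta$, and not on $C_1,C_2,C_3$. If $\mathcal A$ is empty, Theorems 1 and 2 are trivial. Otherwise $n\ge C_3^2$ is large, and $|\mathcal A|\le\Lambda$, $L\le\Lambda$ and $R_{\Lambda-1}=\alpha$. Every level has $\gamma\in[\alpha/(132\Lambda),1]$. For such $\gamma$,
$$\frac{C_2\Lambda^6\kappa}{132\,\zeta}\le K\le n,\tag{4}$$
where the upper bound follows from $\alpha\ge\alpha_{\min}^2$.

Note that $p\ge2$, and that $\|z\|_\infty\le\|z\|_p\le e\|z\|_\infty$ on $\mathbb R^{\mathcal Q}$. Feasible points of (2) satisfy $\|u\|_\infty\le S$. Write
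$$z_j=\mathsf Q(\Gamma_j+u_j)-c_t,\qquad\Psi_j=\sqrt{F_j(u_j)}.$$
Since $\|z_j\|_\infty\le R\Psi_j$, on every dataset we have
$$\|\omega_jz_j\|_\infty\le7\Lambda R.\tag{5}$$

### B.1 Stability of recalibration

**Lemma 2.** *Let $g$ be a continuous convex function on a box, $\mathsf M$ a linear map, and $\lambda>0$. Let $u(\delta)$ minimize $\lambda\|u\|_2^2+g(u)+\|\mathsf Mu+\delta\|_p^2/R^2$ over the box. Then*
$$\|u(\delta)-u(\delta')\|_2^2\le\frac{p\,\|\delta-\delta'\|_p^2}{4\lambda R^2}.$$

*Proof.* The function $f=\|\cdot\|_p^2/R^2$ is convex and $s$-smooth for $\|\cdot\|_p$, with $s=2p/R^2$. Hence
$$\langle\nabla f(z)-\nabla f(z'),z-z'\rangle\ge\|\nabla f(z)-\nabla f(z')\|_*^2/s,$$
where $\|\cdot\|_*$ is the dual norm (Beck, 2017, Example 5.11 and Theorem 5.8).

Let $u,u'$ be the two minimizers, $z=\mathsf Mu+\delta$, $z'=\mathsf Mu'+\delta'$ and $v=\nabla f(z)-\nabla f(z')$. Adding the two first-order optimality conditions cancels the terms in $g$ and gives
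$$2\lambda\|u-u'\|_2^2\le\langle v,\mathsf M(u'-u)\rangle=-\langle v,z-z'\rangle+\langle v,\delta-\delta'\rangle.$$
The right side is at most $-\|v\|_*^2/s+\|v\|_*\|\delta-\delta'\|_p\le s\|\delta-\delta'\|_p^2/4$. ∎

### B.2 Sensitivity of the aggregate

The next lemma splits the influence of a record in two. One part is absorbed by shifting $\xi$. The other is small enough for Lemma 1.

**Lemma 3.** *Fix a round, the value $c_t$, the learner's random seeds, and neighbors $\mathcal D,\mathcal D'$. There is $h\in\mathbb R^n$ with $\|h\|_2\le\zeta_0$ such that, for all $\xi\in\mathbb R^n$,*
$$\|W(\mathcal D,\xi)-W(\mathcal D',\xi-h)\|_\infty\le\Delta.$$

*Proof.* Primes denote quantities computed from $(\mathcal D',\xi-h)$. Put $\theta=1/K+S/(nR)$. By (4) and $R\ge\alpha_{\min}$, we have $11S\theta\le1$ and $nR\ge1$.

Let $I$ be the set of unchanged evaluation indices, and let $\mathsf Q_I$ be $\mathsf Q$ with its sum restricted to $I$. Define the clipping remainder
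$$r=[x']_H-[x]_H-(x'-x).$$
We first construct $h$ such that
$$\max_{l\in I}|x'_l-x_l|\le11S\theta,\qquad\|Z'-Z-\mathsf Q_Ir\|_\infty\le C\Lambda R\theta.\tag{6}$$

**Case 1: a training record changes.** Take $h=0$. At most one fold $j$ is affected, and
$$x'-x=\frac{\omega'_ju'_j-\omega_ju_j}K,\qquad Z'-Z-\mathsf Q_Ir=\frac{\omega'_jz'_j-\omega_jz_j}K.$$
So (6) follows from (5).

**Case 2: evaluation record $i$ changes.** For any feasible $u$, this record contributes at most $2S/n$ to each coordinate of $\mathsf Q(\Gamma_j+u)$. Therefore $\sqrt{F_j(u)}$ changes by at most $4eS/(nR)$, and
$$|\omega'_j-\omega_j|\le|\Psi'_j-\Psi_j|\le11\theta\le1.\tag{7}$$

The box and the first two terms of (2) are separable across coordinates. In each of the two problems, freeze coordinate $i$ at its own optimal value. The remaining coordinates then solve the problem of Lemma 2 with $\mathsf M=\mathsf Q_I$, $\lambda=1/(nS^2)$ and $\|\delta-\delta'\|_p\le4eS/n$. It follows that
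$$\|(u'_j-u_j)_I\|_2\le\frac{2eS^2}R\sqrt{\frac pn}\le\zeta_0,$$
where the last step uses $R\ge\alpha_{\min}$.

Set $h_i=0$ and $h_I=\frac1K\sum_j\omega'_j(u'_j-u_j)_I$. Then $\|h\|_2\le\zeta_0$, and on $I$ we have
$$x'-x=\frac1K\sum_j(\omega'_j-\omega_j)u_j.$$
With (7), this gives the first part of (6). It also shows that $Z'-Z-\mathsf Q_Ir$ equals $\frac1K\sum_j(\omega'_j-\omega_j)z_j$, up to contributions of record $i$ of size at most $CS/n\le CR\theta$. If $\omega'_j\ne\omega_j$, then $\Psi_j\le6\Lambda+2$ by (7), so $\|z_j\|_\infty\le8\Lambda R$. The second part of (6) follows.

**Conclusion.** If $G=G'=0$, then $W=W'$. Otherwise $\min(J,J')<2nR$. By (6), $J'\le e^{11S\theta}J+1$, and symmetrically. Hence $\max(J,J')\le7nR$ and $|G-G'|\le45S\theta$.

Every clipped coordinate contributes 1 to $J$ or $J'$, so $r$ has at most $14nR$ nonzero entries. Those in $I$ have size at most $11S\theta$. Thus $\|\mathsf Q_Ir\|_\infty\le154SR\theta$, and
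$$\|W-W'\|_\infty\le8\Lambda R\,|G-G'|+\|Z-Z'\|_\infty\le C\Lambda^2R\theta\le\Delta$$
for large $C_1$. ∎

### B.3 Proof of Theorem 1

Condition on the learner's seeds, which are independent of the data. Consider one round, with all earlier releases fixed, and take $h$ from Lemma 3.

On $\mathcal D$, draw $\xi\sim\mathcal N(0,I)$ and apply Lemma 1 to $W(\mathcal D,\xi)$. On $\mathcal D'$, draw $\xi\sim\mathcal N(h,I)$ and apply it to $W(\mathcal D',\xi-h)$. Each experiment produces the true law of $c_{t+1}$ on its dataset. The first stages are $\approx_{\zeta_0}$. Given $\xi$, the second stages are $\approx_{\zeta_0}$ by Lemmas 1 and 3. Each round is therefore $\sqrt2\zeta_0$-GDP.

The statistic $s(\alpha)$ has sensitivity at most $1/K+B/(n\alpha)$, so each noisy value in Step 6 is $\zeta_0$-GDP. There are at most $\Lambda^3$ rounds and $\Lambda$ such values. The squared privacy parameters sum to at most $3\Lambda^3\zeta_0^2\le\zeta^2$. ∎

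## Appendix C. Utility analysis

### C.1 Proof of Theorem 2

Let $N=n\zeta/\kappa$ and $\alpha^\star=\max(\alpha_{\min},C_4\Lambda^9\rho^\star(N))$, where $C_4$ is large in terms of $\eta$ and $C_2$. The error never exceeds 2, so we may assume $\alpha^\star\le1$. Fix the $\alpha\in\mathcal A$ with $\alpha^\star\le\alpha<2\alpha^\star$. We show that $c(\alpha)$ is accurate, and then analyze the selection.

**Most folds are good.** Call a fold *good* if its conditional bias satisfies $\mathbb E_X|b(X)|\le\gamma/2$. We treat the split in Step 6 as an extra level with $\gamma=\alpha$.

By (4) and the definition of $K$, the fold size $m$ satisfies
$$\frac{N\alpha}{4C_2\Lambda^7\gamma}\le m\le N.$$
By (1) and Markov's inequality, a fold is bad with probability at most
$$\frac{2B\rho(m)}\gamma\le\frac{2BN\rho^\star(N)}{m\gamma}\le\frac{8BC_2\Lambda^7\rho^\star(N)}\alpha\le\frac1{672\Lambda^2}.$$
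Folds within a level are independent. By a Chernoff bound and (4), at most a fraction $1/(336\Lambda^2)$ of them are bad, except with probability $n^{-3}$ per level.

**Concentration.** Let $b_j\in\mathbb R^n$ list the conditional bias of fold $j$ at the evaluation points, and let $w^{(0)}_i=\mu_0(X_i)-\mu_1(X_i)$. Put $\beta=6B\sqrt{p/n}$, so that $\beta\le\alpha/(264\Lambda)\le\gamma/2$.

Apply Hoeffding's inequality conditionally on the fitted models, together with Gaussian tail bounds and a union bound. With probability at least $1-n^{-2}$, all folds and rounds satisfy
$$\|\mathsf Q\Gamma_j-\tau-\mathsf Qb_j\|_\infty\le\beta,\qquad\|b_j\|_1\le n\gamma\ \text{ if $j$ is good},\tag{8}$$
$$\|\tau+\mathsf Qw^{(0)}\|_\infty\le\beta,\qquad\|\mathsf Q\xi\|_\infty\le\beta,\qquad\|\xi\|_\infty\le2\Lambda.\tag{9}$$
On this event $\|x\|_\infty\le H-2\Lambda$, so $J\le1$ and $G=1$. By (5), neither clipping in Step 4 is active. Hence
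$$W=c_t+\frac1K\sum_j\omega_jz_j+\mathsf Q\xi.\tag{10}$$

**Multiplicative weights succeeds.** In each round, $\sqrt T\le C\Lambda^2\gamma\sqrt d/\alpha$. Since $\alpha\ge\alpha_{\min}$ and $\kappa\le n$, we also have $T\le n^2$. The ratio of the left side of (3) to the right side is therefore at most
$$CC_1\frac{\Lambda^7\kappa\gamma}{\alpha\zeta}\Big(\frac1K+\frac\Lambda{n\alpha}\Big)\le CC_1\Big(\frac1{C_2}+\frac1{C_3^2}\Big)\le1.$$
So Lemma 1(b) holds in all rounds, except with probability $\Lambda^2n^{-3}$. We now work on the intersection of these events.

**Induction.** Let $a_\ell=(\ell+1)\alpha/(4\Lambda)$, which is at most $\alpha/2$. We claim that for each $\ell$ there is $w^{(\ell)}\in\mathbb R^n$ with
$$\|c^{(\ell)}-\tau-\mathsf Qw^{(\ell)}\|_\infty\le a_\ell,\qquad\|w^{(\ell)}\|_1\le33\Lambda n2^{-\ell}.\tag{11}$$
For $\ell=0$ this follows from (9). Assume it for $\ell-1$. Within level $\ell$, we construct vectors $w_t$ such that
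$$\|c_t-\tau-\mathsf Qw_t\|_\infty\le R_t,\qquad\|w_t\|_\infty\le2tB,\qquad\|w_t\|_1\le33tn\gamma.\tag{12}$$
These vectors appear only in the analysis. We may take $w_0=0$, because $\|\tau\|_\infty\le1=R_0$.

Suppose (12) holds at round $t$, and let $j$ be good. The point $w_t-b_j$ is feasible in (2). By (8) and (12), its residual has sup norm at most $R+\beta\le2R$. Therefore
$$F_j(u_j)\le F_j(w_t-b_j)\le1+(33t+1)+4e^2\le33t+32.$$
It follows that $\omega_j=1$ and $\|u_j\|_1\le(33t+32)n\gamma$.

Define $w_{t+1}$ as the average of $b_j+u_j$ over the good folds. It satisfies the last two bounds in (12) for $t+1$. By (8), the average of $z_j$ over the good folds is within $\beta$ of $\tau+\mathsf Qw_{t+1}-c_t$. Combining this with (5), (9) and (10) gives
$$\|W-\tau-\mathsf Qw_{t+1}\|_\infty\le2\beta+\frac{14\Lambda R}{336\Lambda^2}\le\nu.\tag{13}$$

Let $y=c^{(\ell-1)}+\mathsf Q(w_{t+1}-w^{(\ell-1)})$. Since $\|w_{t+1}-w^{(\ell-1)}\|_1\le99\Lambda n\gamma$, we have $y\in c^{(\ell-1)}+M\mathcal B$. By (11) and (13), $\|y-W\|_\infty\le a_{\ell-1}+\nu$. Lemma 1(b) and (13) now give
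$$\|c_{t+1}-\tau-\mathsf Qw_{t+1}\|_\infty\le a_{\ell-1}+3\nu=a_{\ell-1}+\frac{R_t}{4\Lambda}.\tag{14}$$

The right side is at most $\alpha/2+R_t/4\le R_{t+1}$, which proves (12) for $t+1$. In the last round $R_t=\alpha$, so (14) proves (11) with $w^{(\ell)}=w_\Lambda$. At the last level we obtain
$$\|c(\alpha)-\tau\|_\infty\le a_L+33\Lambda2^{-L}\le\alpha.$$

**Selection.** By (4) and the choice of $\alpha_{\min}$, all noise terms in Step 6 are at most $0.1$ in absolute value, except with probability $n^{-2}$. At least 90% of the folds in that step are good. By (8), these satisfy $\|\mathsf Q\Gamma_j-\tau\|_\infty\le2\alpha$.

Thus $s(\alpha)\le0.1+0.3$, and the selected value $\hat\alpha$ is at most $\alpha$. Since $s(\hat\alpha)\le0.6$, some good fold has $\|\mathsf Q\Gamma_j-c(\hat\alpha)\|_\infty<10\hat\alpha$. We conclude that $\|\hat\tau_{\rm DP}-\tau\|_\infty\le12\alpha\le24\alpha^\star$. The failure probabilities sum to less than $1/n$. ∎

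### C.2 Proofs of the corollaries

We use throughout that $\rho^\star(N')\le(N/N')\rho^\star(N)$ for $N'\le N$.

*Corollary 1.* Take $\zeta=1/(1+\sqrt{2\ln(1/\delta)})$. A $\zeta$-GDP algorithm is $(1,\Phi(\zeta/2-1/\zeta))$-DP (Dong et al., 2022), hence $(1,\delta)$-DP. Run it on $2\lfloor n\varepsilon/2\rfloor$ records sampled without replacement, in random order. Sampling a fraction $f$ turns $(1,\delta)$-DP into $(\ln(1+f(e-1)),f\delta)$-DP (Balle et al., 2018). Here $f\le\varepsilon/2$, which gives privacy. Theorem 2 gives the error bound. ∎

*Corollary 2.* Theorem 2 gives the upper bound. Theorem 3 gives the lower bound $\rho^\star(n\zeta)$ up to a logarithm, and monotonicity of $\rho$ gives $\rho^\star(n)\le2\rho^\star(n\zeta)$. For the term $n^{-1/2}$, take $\hat\pi=\pi=1/2$, so that $\mathrm{err}=0$. The problem then contains the estimation of a Bernoulli mean. ∎

*Corollary 3.* The proofs above use only (1), with the bias measured against a target function bounded by 1. They therefore apply to the treated and control parts of the score, whose targets are $\mu_1$ and $\mu_0$, and to the constant score 1. Run the algorithm on each with budget $\zeta/\sqrt3$.

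By linear programming, find a distribution on $\mathcal V\times\{0,1\}^2$ that minimizes the largest discrepancy from the released values. One candidate has the true law of $V$ and $Y(a)\mid V\sim\mathrm{Bernoulli}(\mathbb E[Y(a)\mid V])$, and it matches every target exactly. The minimizer therefore has at most twice the error of the release. ∎

## Appendix D. Proof of Theorem 3

We combine a hidden-sign mixture, as in Robins et al. (2009), with a packing argument (Hardt and Talwar, 2010; Bun and Steinke, 2016). A few records will reveal the nuisance functions. A non-private learner needs only one of them, but a private algorithm cannot extract many bits from so few.

**The distributions.** Fix an integer $m\ge1$ and a power of two $k\ge64$, both chosen below. Write $\rho_0=\rho(m)$. For the G-Formula, IPW and AIPW respectively, let $(r_1,r_2)$ equal
$$\Big(\frac14,\frac{\rho_0}4\Big),\qquad\Big(\frac{\rho_0}4,\frac14\Big),\qquad\Big(\frac{\sqrt{\rho_0}}4,\frac{\sqrt{\rho_0}}4\Big).$$

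The family is indexed by $s\in\{\pm1\}^k$ and $\sigma:[24n^2]\to\{\pm1\}$. The covariate $X=(V,X',X'')$ has independent components:

- $V$ is uniform on $\mathcal V=[k]$.
- $X'$ is uniform on $[24n^2]$.
- $X''$ equals the *hint* $(s,\sigma)$ with probability $\lambda=\min(1,(\ln n)/m)$, and is blank otherwise.

With $U=\sigma(X')$, set
$$\pi(X)=\frac{1+r_1U}2,\qquad\mu_a(X)=\frac12+r_2s_V\big(r_1(2a-1)-U\big).$$
Given $X$, let $A,Y(0),Y(1)$ be independent Bernoulli variables with these means. Assumption 1 holds, and the conditional effect is $2r_1r_2s_V=\rho_0s_V/8$.

**The learner.** If its sample contains a hint, the learner returns the true nuisance functions. Otherwise it returns the constant $1/2$ for each. In that case $e_\pi=r_1/2$ and $e_\mu\le5r_2/2$, so $\mathrm{err}\le\rho_0$.

On $m'$ records we thus have $\mathbb E[\mathrm{err}]\le\rho_0(1-\lambda)^{m'}$. For $m'\le m$, this is at most $\rho(m')$ by monotonicity. For $m'>m$, it is at most $1/n\le\rho(m')$. So Assumption 2 holds.

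**The workload.** Let $\mathcal Q$ consist of the rows of a $k\times k$ Hadamard matrix. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there is a set $\mathcal S\subset\{\pm1\}^k$ of size at least $2^{k/8}$ with pairwise Hamming distances at least $k/8$. For distinct $s,s'\in\mathcal S$, orthogonality gives
$$\|\tau(s)-\tau(s')\|_2^2=\frac{(\rho_0/8)^2}k\|s-s'\|_2^2\ge\frac{(\rho_0/8)^2}2.$$
Hence $\|\tau(s)-\tau(s')\|_\infty\ge\rho_0/(8\sqrt{2k})$, and the sets
$$E_s=\Big\{y:\|y-\tau(s)\|_\infty<\frac{\rho_0}{24\sqrt k}\Big\},\qquad s\in\mathcal S,$$
are disjoint. Suppose for contradiction that $\mathbb P_{s,\sigma}(\hat\tau\in E_s)\ge2/3$ for all $s\in\mathcal S$ and all $\sigma$.

**Removing the hints.** Fix $s$ and draw $\sigma$ uniformly. Let $\mathcal E$ be the event that the $2n$ values $X'_i$ are distinct and at most $g=24n\lambda$ records carry a hint. Each condition fails with probability at most $1/12$, so
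$$\mathbb P_s(\hat\tau(\mathcal D)\in E_s\mid\mathcal E)\ge1/2.\tag{15}$$

Let $\mathcal D_0$ be $\mathcal D$ with all hints blanked. On $\mathcal E$, the signs $U_i$ are independent and uniform given the $(V_i,X'_i)$. Averaging over $U$ makes $A$ uniform and gives $\mathbb E[U\mid A,V]=r_1(2A-1)$, so $\mathbb E[Y\mid A,V]=1/2$. The pairs $(A_i,Y_i)$ are therefore independent and uniform on $\{0,1\}^2$. In particular, the law $P_0$ of $\hat\tau(\mathcal D_0)$ given $\mathcal E$ does not depend on $s$.

**Gaussian DP.** On $\mathcal E$, the datasets $\mathcal D$ and $\mathcal D_0$ differ in at most $g$ records. Apply group privacy, then Jensen's inequality for the increasing convex function $y\mapsto\Phi(\Phi^{-1}(y)-g\zeta)$, then (15). This gives
$$P_0(E_s)\ge\Phi(-g\zeta)\ge\tfrac13e^{-g^2\zeta^2}.$$
Summing over the disjoint sets $E_s$ yields $2^{k/8}\le3e^{g^2\zeta^2}$.

Choose $m\le n\zeta$ attaining the maximum in $\rho^\star(n\zeta)$. Let $k\ge64$ be the smallest power of two that violates this inequality, which produces the contradiction. Then $\sqrt k=O(1+g\zeta)=O(n\zeta\ln(n)/m)$. For some $(s,\sigma)$, with probability greater than $1/3$ the error is at least
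$$\frac{\rho(m)}{24\sqrt k}\ge\frac{c\,m\rho(m)}{n\zeta\ln n}=\frac{c\,\rho^\star(n\zeta)}{\ln n}.$$

**Approximate DP.** Take $k=64$ and $m=\lceil24n\varepsilon\ln n\rceil$, so that $g\le1/\varepsilon$. Group privacy and (15) give
$$P_0(E_s)\ge\tfrac12e^{-g\varepsilon}-g\delta\ge\tfrac1{2e}-\tfrac1{10}>0.08.$$
This is impossible for 256 disjoint sets. The error is therefore at least $\rho(m)/192$ with probability greater than $1/3$, for some $(s,\sigma)$. If $m\rho(m)$ is nondecreasing, then $\rho(m)\ge n\varepsilon\rho^\star(n\varepsilon)/m\ge\rho^\star(n\varepsilon)/(25\ln n)$. ∎
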